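# Abundance estimation from capture-recapture data when repeated measurement attempts leave covariates missing not at random

Claude

*Autonomous unpublished manuscript*

## Abstract

In capture-recapture studies, every capture is a chance to measure an individual's covariates. Standard analyses assume that the unmeasured covariates are missing at random and that the covariates account for all heterogeneity in capture. We assume instead that each individual has its own capture probability and its own probability of being measured when caught. Both are constant over $K$ independent occasions, and their relation to the covariates is arbitrary.

For $K\ge3$, we show that a population in which both probabilities are positive functions of the covariates is identified, even against alternatives with hidden heterogeneity, and that its abundance has a closed form. Identification can fail for $K=2$. We construct confidence limits with finite-sample coverage under arbitrary hidden heterogeneity, the upper limit requiring a known lower bound on the capture probabilities. Each limit is asymptotically optimal among those with this guarantee, provided that there is no hidden heterogeneity and that the two functions stay away from the boundary and are estimated faster than the fourth-root rate. If the capture probability takes more than $K$ values and a common measurement probability $\rho$ tends to zero, the optimal variance has order $\rho^{-5}$. Recording the number of successful measurements reduces it to $\rho^{-2}$.

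## 1 Introduction

Ecologists, demographers and epidemiologists often need the size, or abundance, of a population that cannot be enumerated. A capture-recapture experiment samples the population repeatedly and uses the recaptures to infer how many individuals were never seen. We consider a closed population sampled on $K$ separate occasions.

The main obstacle is that individuals differ in catchability. If this heterogeneity is unrestricted, the abundance is not identified (Link, 2003), although lower bounds are available (Chao, 1987). Huggins (1989) and Alho (1990) restored identification by taking the capture probability to be a logistic function of individual covariates. Böhning et al. (2013) introduced a regression model into Chao's bound.

The covariates, however, are frequently missing. Xi et al. (2009) and Lee et al. (2016) developed estimating equation, weighting and imputation methods for this problem. The starting point of the present work is Liu et al. (2025a), who let the chance of missingness depend on the number of captures and obtained an empirical likelihood ratio with a chi-square limit. Liu et al. (2025b) accommodated continuous covariates that are always observed, and Dulce Rubio et al. (2026) gave doubly robust estimators under a conditional log-linear model. The last three papers assume that the covariates are missing at random (MAR). Liu, Guo and Duan (2016) allowed nonignorable missingness by adding a submodel for it to the conditional likelihood.

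Two assumptions of the analysis in Liu et al. (2025a) are hard to defend in the field. MAR fails if, for example, males are easier to sex than females. The capture model fails if catchability depends on an unrecorded trait. The two difficulties appear to be confounded. An excess of frequently caught individuals among the complete cases could reflect hidden heterogeneity, or merely their extra chances of being measured.

In this paper we show that the two can be separated when the measurement attempts, like the captures, are independent and identically distributed within each individual. We use the same data as Liu et al. (2025a), namely the capture counts and those covariates that were measured. Call a population *explained* if its capture and measurement probabilities are positive functions of the covariates. Our results are as follows.

1. For $K\ge3$, an explicit lower bound on the abundance holds for every population and is attained exactly by the explained ones. No other population in the model produces the same distribution of observed records as an explained one. No parametric form or smoothness is needed. Two occasions do not suffice (Theorem 1).
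2. There are confidence limits with finite-sample coverage whatever the hidden heterogeneity and however poor the working model. The upper limit needs a lower bound on the capture probabilities (Theorem 2).
3. At explained populations away from the boundary, we find the best asymptotic performance of any such limit. We attain it under a rate condition on the working model (Theorem 3).
4. For a small common measurement probability and sufficiently varied capture probabilities, we find the order of the optimal variance, both with and without a record of the number of successful measurements (Theorem 4).

Several ingredients have precedents. Ascertainment of sex at each capture is modelled parametrically in survival studies (Nichols et al., 2004). Stability across repeated attempts is also used for survey callbacks (Miao et al., 2025). In both settings one observes which attempt succeeded, whereas here one does not. Without missing data, our identification result reduces to the classical fact that three consecutive moments determine a point mass, and our lower bound is related to Markov's moment problem (Krein and Nudelman, 1977). Fitting a dual bound on one subsample and evaluating it on another follows Ji et al. (2023). Efficiency bounds for one-sided inference over cones and convex classes appear in Rieder (2000) and Armstrong and Kolesár (2018). The step specific to the present problem is the pair of cubic identities in Lemma 1.

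Section 2 presents the model and the results. Section 3 works through a numerical example, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Identification and Estimation

### 2.1 Model and Data

Let $\nu$ be the abundance. An individual has a covariate $Z$ in a Borel subset $\mathcal Z$ of a Euclidean space, a capture probability $p\in(0,1)$ and a measurement probability $\rho\in[0,1]$. Independently on each of the $K$ occasions, it is caught with probability $p$. Independently at each capture, an attempt to measure $Z$ succeeds with probability $\rho$. Attempts may stop after the first success. Different individuals behave independently.

Let $D$ be the number of captures. Let $R=1$ if some attempt succeeded and $R=0$ otherwise. The record $O$ consists of $(D,R)$, together with $Z$ if $R=1$. We observe the records of the $n$ individuals with $D>0$. Since
$$
\mathrm{pr}(R=1\mid D=k,Z,p,\rho)=1-(1-\rho)^k,
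$$
MAR generally fails when $\rho$ varies with $Z$. Covariates that are always observed can be included in $Z$, but we do not use their values when $R=0$.

Put $\theta=p/(1-p)$ and $\eta=(1-\rho)\theta$, and call $\xi=(\theta,\eta)$ the *type* of the individual. Types range over $\Xi=\{0\le\eta\le\theta,\ \theta>0\}$. For $k=0,\dots,K$, with $\eta^0=1$,
$$
\mathrm{pr}(D=k,R=1\mid Z,\xi)=\binom Kk\frac{\theta^k-\eta^k}{(1+\theta)^K},\qquad
\mathrm{pr}(D=k,R=0\mid Z,\xi)=\binom Kk\frac{\eta^k}{(1+\theta)^K}. \tag{1}
$$

Unless stated otherwise, the $\nu$ pairs $(Z,\xi)$ are drawn independently from an arbitrary distribution $G$ on $\mathcal Z\times\Xi$. Write $F$ for the distribution of $Z$ and $P_G$ for that of $O$. The distribution $G$ is *explained* if $\xi=\xi_0(Z)$ almost surely, for a measurable function $\xi_0=(\theta_0,\eta_0)$ with $\eta_0<\theta_0$. The Huggins–Alho model with any positive function $\rho(z)$ is an example. By *hidden heterogeneity* we mean variation in $\xi$ given $Z$.

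### 2.2 Identification

By (1), the complete cases give information on differences $U(\theta)-U(\eta)$, where the polynomial $U$ may depend on $z$. The incomplete cases give information on polynomials in $\eta$ that may not depend on $z$. We therefore look for nonnegative combinations of the two that vanish at a single type.

For real numbers $\eta_0<\theta_0$, let $\xi_0=(\theta_0,\eta_0)$ and $d=\theta_0-\eta_0$. Define
$$
U_0(x)=\frac{2x^3-3(\theta_0+\eta_0)x^2+6\theta_0\eta_0x}{d^3},\qquad
U_1(x)=\frac{\theta_0+\eta_0}{2}U_0(x)+\frac{2\theta_0x-x^2}{2d},
$$
$$
H_0(\xi;\xi_0)=1+U_0(\theta)-U_0(\eta),\qquad H_1(\xi;\xi_0)=\eta+U_1(\theta)-U_1(\eta).
$$
The leading terms $1$ and $\eta$ are free of $\xi_0$, so $\xi_0$ can be chosen separately for each $z$.

**Lemma 1.** *Let $a=(\theta-\theta_0)/d$, $b=(\eta-\eta_0)/d$ and $w=(\theta-\eta)/d$. Then*
$$
H_0=(a-b)^2+2w(a^2+ab+b^2),
$$
$$
H_1=\frac{\theta+2\eta}{3}(a-b)^2+\frac{\theta_0+2\eta_0}{3}\,2w(a^2+ab+b^2)+dwb^2 .
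$$
*Hence $H_0\ge0$ on $\Xi$, with equality if and only if $\xi=\xi_0$. If also $\xi_0\in\Xi$, then $H_1\ge\min(\theta,\theta_0)H_0/3$ on $\Xi$.*

Let $\Lambda$ be a $\sigma$-finite measure dominating $F$. Define $m_k(z)$ through the expected numbers of complete cases,
$$
\nu\,\mathrm{pr}(D=k,R=1,Z\in dz)=\binom Kk m_k(z)\Lambda(dz).
$$

**Theorem 1.**

*(a) Let $K\ge3$. For every $G$, with the convention $0/0=0$,*
$$
\nu\ \ge\ \mathbb E n+\int\frac{m_1^2}{\sqrt{4m_1m_3-3m_2^2}}\,d\Lambda . \tag{2}
$$
*Equality holds if and only if $G$ is explained. In that case, $F$-almost everywhere,*
$$
\theta_0+\eta_0=\frac{m_2}{m_1},\qquad \theta_0-\eta_0=\frac{\sqrt{4m_1m_3-3m_2^2}}{m_1}. \tag{3}
$$

*(b) Let $K\ge3$ and let $G$ be explained. If $G'$ is any distribution on $\mathcal Z\times\Xi$ that gives the same conditional distribution of $O$ given $D>0$, then $G'=G$.*

*(c) Let $K=2$ and let $G$ be explained, with $\xi_0$ taking values in a compact subset of $\{0<\eta<\theta\}$. Suppose that $1$, $\theta_0+\eta_0$ and $\theta_0\eta_0$ are linearly independent in $L^2(F)$. Then there are explained distributions that give the same conditional distribution of $O$ given $D>0$ and whose values of $\mathrm{pr}(D>0)$ fill an open interval.*

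The integrand in (2) is homogeneous of degree one, so the integral does not depend on $\Lambda$. It takes the place of Chao's $m_1^2/m_2$, which counts the unseen individuals of a homogeneous group only when nothing is missing.

In part (b), $G'$ may have any hidden heterogeneity in $p$ and $\rho$, and may contain individuals that can never be measured. Thus, within model (1), the distribution of the observed records determines whether the population is explained. The independence condition in part (c) holds, for example, when $\rho\in(0,1)$ is constant and the capture probability takes at least three values.

**Remark 1.** The proof of (b) also applies to Poisson counts with mean $\theta$, on replacing $\binom Kk(1+\theta)^{-K}$ by $e^{-\theta}/k!$. It further applies when capture histories are recorded and the odds of capture on occasion $j$ are $c_j\theta$, with unknown $c_j>0$ and $c_1=1$. The individuals caught once then determine the $c_j$, and $(1+\theta)^K$ is replaced by $\prod_j(1+c_j\theta)$.

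### 2.3 Confidence limits

A *weight* is a function of the record of the form
$$
\psi(O)=\begin{cases}u_D(Z),&R=1,\\ v_D,&R=0,\ D>0,\\ 0,&D=0.\end{cases}
$$
Its sum over the whole population is observable. Let $M_\psi(z,\xi)=\mathbb E\{\psi(O)\mid Z=z,\xi\}$, and put
$$
U_z(x)=\sum_{k=1}^K\binom Kk\{1-u_k(z)\}x^k,\qquad V(x)=1+\sum_{k=1}^K\binom Kk(1-v_k)x^k .
$$
Then (1) gives
$$
1-M_\psi(z,\xi)=\frac{V(\eta)+U_z(\theta)-U_z(\eta)}{(1+\theta)^K}. \tag{4}
$$
Conversely, any polynomials of degree at most $K$ with $U_z(0)=0$ and $V(0)=1$ define a weight.

Individuals with very small $p$ change $\nu$ while hardly changing the data, so a useful upper limit requires a restriction (Mao and Lindsay, 2007; Johndrow et al., 2016). Fix $\varepsilon>0$ and let $\Xi_\varepsilon=\{\xi\in\Xi:\theta\ge\varepsilon\}$. We call $\psi$ a *lower weight* if $M_\psi\le1$ on $\mathcal Z\times\Xi$, and an *upper weight* if $M_\psi\ge1$ on $\mathcal Z\times\Xi_\varepsilon$.

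From now on $K\ge3$. Fix a compact set $\Theta\subset\Xi_\varepsilon\cap\{\eta<\theta\}$, and let $\hat\xi:\mathcal Z\to\Theta$ be any measurable working function. The *explicit weights* are those whose numerators in (4) are
$$
H_0\{\xi;\hat\xi(z)\}\qquad\text{and}\qquad H_0\{\xi;\hat\xi(z)\}-\frac3\varepsilon H_1\{\xi;\hat\xi(z)\}. \tag{5}
$$
By Lemma 1, these are a lower and an upper weight, respectively. Both have $M_\psi=1$ at $\xi=\hat\xi(z)$.

To turn weights into confidence limits, fix $\alpha\in(0,1/2)$ and $\pi\in(0,1/4]$ in advance. Independently label each captured individual 1, 2 or 3, with probabilities $\pi$, $\pi$ and $1-2\pi$. Use the records labelled 1 or 2, in any way, to choose a bounded lower weight and a bounded upper weight. For either weight let
$$
B=\sup|\psi-1|,\qquad T=\sum\psi(O_i),\qquad Q=\sum\{\psi(O_i)-1\}^2,
$$
where the sums run over captured individuals labelled 3. Let $\Phi$ be the standard normal distribution function and $q_\alpha=\Phi^{-1}(1-\alpha)$. Put $\delta=\alpha\sqrt\pi/3$, $q=q_{\alpha-3\delta}$ and
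$$
r(x)=q\sqrt{Q+x-n}+\sqrt{2\pi x/\delta}+B\,(q\delta^{-1/2}+2\delta^{-1}).
$$
With subscripts $L$ and $U$ for the two weights, define
$$
\begin{aligned}
\nu_L&=\min\{x\ge n:\ T_L-(1-2\pi)x\le r_L(x)\},\\
\nu_U&=\max\{x\ge n:\ (1-2\pi)x-T_U\le r_U(x)\},
\end{aligned} \tag{6}
$$
where $x$ is real and $\nu_U=n$ if the second set is empty.

**Theorem 2.** *Let the population be any fixed list $(z_1,\xi_1),\dots,(z_\nu,\xi_\nu)$ in $\mathcal Z\times\Xi$.*

*(a) We have $\mathrm{pr}(\nu_L\le\nu)\ge1-\alpha$. If every $\xi_i\in\Xi_\varepsilon$, then also $\mathrm{pr}(\nu_U\ge\nu)\ge1-\alpha$.*

*(b) Suppose that the weights (5) are used and that $\pi\nu\ge1$. Let $\mathcal E$ be the sum of $\min\{1,|\xi_i-\hat\xi(z_i)|^2\}$ over all individuals. Then, uniformly over lists,*
$$
(\nu-\nu_L)_++(\nu_U-\nu)_+=O_p(\sqrt\nu+\mathcal E).
$$

Part (a) also holds for populations drawn from $G$, by averaging over the list. A wrong working model or hidden heterogeneity can lengthen the interval, but cannot bring its coverage below the nominal level. By part (b), the added length is at most of second order in the errors.

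**Remark 2.** The explicit lower weight tolerates some unequal attempts. Suppose that, independently of the captures, an individual's first three attempts have conditional success probabilities satisfying $\rho_2\le\min(\rho_1,\rho_3)$. Later attempts do not affect the weight. Raising $\rho_3$ lowers $M_\psi$, because $U_0$ has a positive leading coefficient. When $\rho_3=\rho_2$, the first three attempts are a mixture of the cases $\rho=\rho_2$ and $\rho=1$. Hence $M_\psi\le1$, and $\nu_L$ keeps its coverage. This includes the MAR mechanisms simulated by Liu et al. (2025a), for which $(\rho_1,\rho_2,\rho_3)$ is about $(0.55,0.36,0.42)$ or $(0.71,0.42,0.46)$.

### 2.4 Estimation and asymptotics

In this subsection $\Theta$ lies in the interior $\{0<\eta<\theta,\ \theta>\varepsilon\}$ of $\Xi_\varepsilon$. We fix an explained $G$ whose function $\xi_0$ takes values in $\Theta$. Define
$$
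\sigma_L^2=\inf\{\mathbb E(\psi-1)^2:\ \psi\text{ is a lower weight and }\mathbb E\psi=1\},
$$
and define $\sigma_U^2$ likewise with upper weights. Both are at least $\mathrm{pr}(D=0)>0$. Both are finite, by (5) with $\hat\xi=\xi_0$.

The following *optimized weights* aim at these variances. Steps 2 and 3 are carried out once for each limit.

1. Compute $\hat\xi:\mathcal Z\to\Theta$ from the $n_1$ captured individuals labelled 1. Put $\lambda=1+\lceil(n_1/\pi)^{1/2}\rceil$.

2. Fix a constant $\bar B$. Let $\mathcal W$ be the compact convex set of $(u,v)\in[1-\bar B,1+\bar B]^{2K}$ for which the weight $\psi_{u,v}$, with $u$ free of $z$, is a lower (respectively upper) weight. Let $\mathcal V$ be the set of $v\in\lambda^{-2}\mathbb Z^K$ that occur in $\mathcal W$. For $v\in\mathcal V$ and $\xi\in\Theta$, let $u(v,\xi)$ solve the strictly convex problem
$$
J(v,\xi)=\min_{u:\,(u,v)\in\mathcal W}\Big[\mathbb E\{(\psi_{u,v}-1)^2\mid\xi\}+\lambda\,\big|1-\mathbb E(\psi_{u,v}\mid\xi)\big|\Big].
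$$

3. Let $\phi(\xi)=\mathrm{pr}(R=1\mid\xi)$. Choose $\hat v\in\mathcal V$ to minimize the sum of $J\{v,\hat\xi(Z_i)\}/\phi\{\hat\xi(Z_i)\}$ over the complete cases labelled 2. Use the weight with $v=\hat v$ and $u(z)=u\{\hat v,\hat\xi(z)\}$.

These are lower and upper weights for every data set, so Theorem 2(a) applies to them.

**Theorem 3.** *Let $K\ge3$, let $\Theta$ and $G$ be as in this subsection, and fix $t>0$. As $\nu\to\infty$, the following hold.*

*(a) Let $\tilde\nu_L$ and $\tilde\nu_U$ be any sequences of possibly randomized limits. Suppose that each has coverage at least $1-\alpha$ for every abundance and every distribution on $\mathcal Z\times\Xi$ and on $\mathcal Z\times\Xi_\varepsilon$, respectively. Then, under $G$,*
$$
\limsup\,\mathrm{pr}(\tilde\nu_L>\nu-t\sqrt\nu)\le\Phi(t/\sigma_L-q_\alpha),
$$
$$
\limsup\,\mathrm{pr}(\tilde\nu_U<\nu+t\sqrt\nu)\le\Phi(t/\sigma_U-q_\alpha).
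$$

*(b) Suppose that $\bar B$ exceeds a constant depending only on $(K,\Theta,\varepsilon)$, that $\pi\to0$, that $\pi\sqrt\nu/\log\nu\to\infty$, and that*
$$
\int|\hat\xi-\xi_0|^2\,dF=o_p(\nu^{-1/2}). \tag{7}
$$
*For the limits (6) with optimized weights, both probabilities in (a) converge to their upper bounds. Moreover, $\hat\nu=T_L/(1-2\pi)$ satisfies $(\hat\nu-\nu)/\sqrt\nu\to N(0,\sigma_L^2)$ in distribution.*

**Remark 3.** Condition (7) is an ordinary regression rate. By (3), the type $\xi\in\Theta$ is a Lipschitz function of the vector of probabilities $\mathrm{pr}(D=k\mid R=1,\xi)$, $k=1,2,3$. One can regress the three indicators on $Z$ among the complete cases, and let $\hat\xi(z)$ be a point of $\Theta$ whose vector is nearest to the fit. If $\mathcal Z=[0,1]^m$ and $\xi_0$ is Hölder smooth of order greater than $m/2$, standard least squares rates (Györfi et al., 2002, Chapter 11) give (7) with $\pi=1/\log\nu$.

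### 2.5 An extension

Suppose now that measurement is attempted at every capture and that the number $S$ of successes is added to the record. With $\zeta=\theta-\eta$,
$$
\mathrm{pr}(S=j,\ D-S=l\mid Z,\xi)=\frac{K!}{j!\,l!\,(K-j-l)!}\,\frac{\zeta^j\eta^l}{(1+\theta)^K}.
$$
The numerator in (4) can now be any polynomial $H_z(\zeta,\eta)$ of degree at most $K$ such that $H_z(0,\eta)=V(\eta)$ is free of $z$ and $V(0)=1$. In place of (5) we may use
$$
\{1-\zeta/\hat\zeta(z)\}^2\qquad\text{and}\qquad(1-\theta/\varepsilon)\{1-\zeta/\hat\zeta(z)\}^2. \tag{8}
$$
The first expresses Chao's inequality for the successful captures. Theorems 2 and 3(a) hold with the same proofs. Write $\sigma_{eL}^2$ and $\sigma_{eU}^2$ for the corresponding minimal variances.

**Theorem 4.** *Let $K\ge3$. Suppose that $G$ is explained and that all individuals have the same measurement probability $\rho$. Let $\theta_0(Z)$ have a fixed distribution whose support is a compact subset of $(\varepsilon,\infty)$ with at least $K+1$ points. Then, as $\rho\to0$,*
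$$
\sigma_L^2\asymp\sigma_U^2\asymp\rho^{-5},\qquad \sigma_{eL}^2\asymp\sigma_{eU}^2\asymp\rho^{-2},
$$
*where $\asymp$ means that the ratio stays between two positive constants.*

The covariates in Theorem 4 are in fact missing at random. The theorem therefore measures what it costs to remain valid over all of model (1). It also shows that measuring an individual again is informative even when its covariate is already known.

## 3 Numerical example

Take $K=3$ and $\nu=16{,}000$. There are 8,000 males with $p=1/2$ and $\rho=1$, and 8,000 females with $p=1/5$ and $\rho=1/2$. The Huggins–Alho model holds with sex as the covariate, but MAR does not. Table 1 gives the expected counts, which total 10,904.

**Table 1.** Expected numbers of captured individuals.

| Recorded sex | $D=1$ | $D=2$ | $D=3$ |
|---|---|---|---|
| Male | 3000 | 3000 | 1000 |
| Female | 1536 | 576 | 56 |
| Missing | 1536 | 192 | 8 |

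For males, $(m_1,m_2,m_3)=(1000,1000,1000)$, and the integrand in (2) is 1000. For females, $(m_1,m_2,m_3)=(512,192,56)$, and it is $512^2/64=4096$. Formula (2) thus returns $10{,}904+1000+4096=16{,}000$.

For comparison, fit a zero-truncated binomial distribution to each sex and apply the Horvitz–Thompson estimator. Using only the complete cases gives about 11,600. Inverse probability weighting under MAR gives about 14,800, and puts the number of females at about 5,060.

## 4 Discussion

When measurement attempts are independent and identically distributed within individuals, three occasions separate nonignorable missingness from hidden heterogeneity in the sense of Theorem 1. A regression model can then be used to shorten a confidence interval without being relied on for its coverage.

Model (1) and MAR are not nested. MAR allows any dependence of missingness on the number of captures, whereas (1) allows any dependence on the individual. Behavioural responses to capture are not covered. Theorem 3 concerns each one-sided limit at explained populations. Under hidden heterogeneity the limits remain valid, but we do not claim that they are optimal.

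We have not studied the limits by simulation, and the last two terms of $r(x)$ are conservative. The variables $1\pm(\psi-1)/B$ are conditionally independent and nonnegative, with means at most one. They can therefore also be used in Gaffke's test, whose validity was proved by Vlassis and Thomas (see Ming et al., 2026, Theorem 2.1). Whatever the calibration, Theorem 4 indicates that a study with a low measurement rate should record the outcome of every attempt.

## Appendix: Proofs

Throughout, $C$ and $c_0$ denote positive constants that may change from line to line, and $W$ is a standard normal variable.

### A.1 Proof of Lemma 1

The derivative $U_0'(x)=6(x-\eta_0)(x-\theta_0)/d^3$ integrates to $-1$ over $[\eta_0,\theta_0]$. Hence
$$
H_0=\int_\eta^{\eta_0}U_0'+\int_{\theta_0}^\theta U_0'=3a^2+2a^3+3b^2-2b^3 .
$$
Since $w=1+a-b$, this is the first identity.

From the definition of $U_1$ we have $H_1=(\theta_0+\eta_0)H_0/2+d(b^2-a^2)/2$. Therefore
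$$
H_1-\frac{\theta_0+2\eta_0}{3}H_0=d\Big\{b^2+\frac{a^3-b^3}{3}\Big\}=\frac{d(a+2b)}{3}(a-b)^2+dwb^2 .
$$
As $\theta+2\eta=\theta_0+2\eta_0+d(a+2b)$, the second identity follows.

The inequalities hold because $w\ge0$ on $\Xi$. If $H_0=0$, then $a=b$, so $w=1$ and $a=b=0$. ∎

### A.2 Proof of Theorem 1

Disintegrate
$$
\nu(1+\theta)^{-K}G(dz,d\xi)=\mu_z(d\xi)\Lambda(dz).
$$
By (1), $m_k(z)=\int(\theta^k-\eta^k)\,d\mu_z$ and $\nu-\mathbb En=\int\mu_z(\Xi)\,d\Lambda$. For almost every $z$, all moments of $\mu_z$ of order at most $K$ are finite.

**(a)** Fix $z$ with $m_1>0$, and let $f(x)=\mu_z\{\eta\le x<\theta\}$. Then $m_k=\int kx^{k-1}f(x)\,dx$, so the Cauchy–Schwarz inequality gives
$$
4m_1m_3-3m_2^2=12\Big\{\int f\int x^2f-\Big(\int xf\Big)^2\Big\}>0 .
$$
Define real numbers $\eta_0<\theta_0$ by (3), and put $\mu=m_1/d$. This is the integrand in (2).

We have $m_k=\mu(\theta_0^k-\eta_0^k)$ for $k=1,2$ by construction. The same holds for $k=3$, by the identity
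$$
4(\theta_0-\eta_0)(\theta_0^3-\eta_0^3)-3(\theta_0^2-\eta_0^2)^2=d^4 .
$$
Since $U_0$ is cubic,
$$
0\le\int H_0(\xi;\xi_0)\,d\mu_z=\mu_z(\Xi)+\mu\{U_0(\theta_0)-U_0(\eta_0)\}=\mu_z(\Xi)-\mu .
$$
Equality forces $\mu_z$ to be concentrated at $\xi_0$. Where $m_1=0$ the integrand is zero, and equality forces $\mu_z=0$.

Integrating over $z$ proves (2) and shows that equality implies that $G$ is explained. Conversely, if $G$ is explained, the displayed identity gives (3) and equality in (2).

**(b)** Take $\Lambda$ to dominate both covariate distributions. Choose $c>0$ so that $cP_{G'}=\nu P_G$ on $\{D>0\}$. Define $\mu_z'$ from $cG'$ as $\mu_z$ was defined from $\nu G$. Here $\mu_z$ is a mass $\mu(z)\ge0$ at $\xi_0(z)$.

Agreement on the complete records gives, for almost every $z$,
$$
\int(\theta^k-\eta^k)\,d\mu'_z=\mu(z)\{\theta_0(z)^k-\eta_0(z)^k\},\qquad k=1,2,3. \tag{9}
$$
Since $U_1$ is cubic and $U_1(\theta_0)-U_1(\eta_0)=-\eta_0$, it follows that
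$$
\int H_1\{\xi;\xi_0(z)\}\,d\mu'_z=\int\eta\,d\mu'_z-\mu(z)\eta_0(z).
$$
The right side integrates to zero over $z$, by agreement on the record $(D,R)=(1,0)$. By Lemma 1, $H_1$ is nonnegative and vanishes only at $\xi_0(z)$. Thus $\mu'_z$ is concentrated at $\xi_0(z)$ for almost every $z$, and (9) with $k=1$ shows that its mass is $\mu(z)$. Hence $cG'=\nu G$, and so $G'=G$.

**(c)** Let $\mu=(1+\theta_0)^{-2}$, $s=\theta_0+\eta_0$, $d=\theta_0-\eta_0$ and $g=(1,\ s/2,\ \theta_0\eta_0)^\top$. All are bounded functions of $z$. For small $\tau\in\mathbb R^3$, put
$$
\mu_\tau=\mu(1+\tau^\top g),\qquad d_\tau=\frac d{1+\tau^\top g},\qquad \theta_\tau=\frac{s+d_\tau}2,\qquad\eta_\tau=\frac{s-d_\tau}2 .
$$
Then $0<\eta_\tau<\theta_\tau$, and $\mu_\tau(\theta_\tau^k-\eta_\tau^k)$ is free of $\tau$ for $k=1,2$. Also
$$
\mu_\tau\eta_\tau=\frac{\mu_\tau s-\mu d}2,\qquad \mu_\tau\eta_\tau^2=\frac{\mu_\tau s^2}4-\frac{\mu ds}2+\frac{\mu^2d^2}{4\mu_\tau}.
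$$
So the map $\tau\mapsto\int\mu_\tau(1,\eta_\tau,\eta_\tau^2)^\top dF$ has the nonsingular derivative $\int\mu gg^\top dF$ at zero. By the inverse function theorem, its first coordinate can range over an open interval while the other two stay fixed.

Consider the measure with covariate marginal $(1+\theta_\tau)^2\mu_\tau\,dF$ and type $(\theta_\tau,\eta_\tau)$. For these $\tau$, it induces the same measure as $G$ on records with $D>0$, and gives mass $\int\mu_\tau\,dF$ to $D=0$. Normalizing it proves the claim. ∎

### A.3 Proof of Theorem 2

We use the following result of Goldstein (2010). If $X_i$ are independent with mean zero and total variance $\tau^2>0$, then the $L^1$ distance between $\Phi$ and the distribution function of $\sum X_i/\tau$ is at most $\sum\mathbb E|X_i|^3/\tau^3$. If $|X_i|\le2$, the quantile coupling therefore has $\mathbb E|\sum X_i-\tau W|\le2$. Markov's inequality gives
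$$
\mathrm{pr}\Big(\sum X_i>q\tau+2/\delta\Big)\le(\alpha-3\delta)+\delta , \tag{10}
$$
which also holds trivially when $\tau=0$.

**(a)** Imagine that all $\nu$ individuals are labelled, and let $N$ be the number labelled 3. Condition on the labels and on the records labelled 1 or 2. For the $N$ remaining individuals, let $Y_i=\pm\{\psi(O_i)-1\}/B$, with the plus sign for the lower weight. The $Y_i$ are independent, with $|Y_i|\le1$ and $\mathbb EY_i\le0$.

Let $s^2=\sum\mathbb EY_i^2$, so that $\mathrm{var}(\sum Y_i^2)\le s^2$. If $s>(\sum Y_i^2)^{1/2}+\delta^{-1/2}$, then $s^2-\sum Y_i^2>s\delta^{-1/2}$. By Chebyshev's inequality this has probability at most $\delta$.

Apply (10) to $X_i=Y_i-\mathbb EY_i$, for which $\tau\le s$. Note that $B\sum Y_i=\pm(T-N)$ and $B^2\sum Y_i^2\le Q+\nu-n$. With probability at least $1-\alpha+\delta$, therefore,
$$
\pm(T-N)\le q\sqrt{Q+\nu-n}+B(q\delta^{-1/2}+2\delta^{-1}).
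$$
Unconditionally, Chebyshev's inequality gives $|N-(1-2\pi)\nu|\le\sqrt{2\pi\nu/\delta}$ with probability at least $1-\delta$. Hence $x=\nu$ satisfies the relevant inequality in (6) with probability at least $1-\alpha$.

**(b)** Compactness of $\Theta$ gives $B\le C$. Also $q\le q_{\alpha/2}$, $\pi/\delta\le C$ and $\delta^{-1}\le C\sqrt\nu$. Thus $r(x)\le C\sqrt{\max(x,\nu)}$.

Lemma 1 and the bound on $B$ give $|1-M_\psi(z,\xi)|\le C\min\{1,|\xi-\hat\xi(z)|^2\}$. By Chebyshev's inequality,
$$
|T-(1-2\pi)\nu|\le C\mathcal E+O_p(\sqrt\nu).
$$
If $\nu_L<\nu$, then (6) bounds $(\nu-\nu_L)/2$ by this quantity plus $C\sqrt\nu$. If $\nu_U>\nu$, it bounds $(\nu_U-\nu)/2$ by this quantity plus $C\sqrt\nu+C\sqrt{\nu_U-\nu}$. The result follows. ∎

### A.4 Proof of Theorem 3

We treat both limits together. For the lower limit let $\kappa=1$ and $\Xi^*=\Xi$. For the upper limit let $\kappa=-1$ and $\Xi^*=\Xi_\varepsilon$. Write $\sigma$ for $\sigma_L$ or $\sigma_U$. Call $\psi$ *valid* if $\kappa(1-M_\psi)\ge0$ on $\mathcal Z\times\Xi^*$, and let $\beta(\psi)=\kappa(1-\mathbb E\psi)\ge0$ be its bias.

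Norms and inner products are those of $L^2(P_G)$. Put $\gamma=\mathrm{pr}(D=0)$ and $e=I(D=0)/\gamma-1$. Then $\|e\|^2=\gamma^{-1}-1$. For any $f$ we have $\langle f,e\rangle=f(0)-\mathbb Ef$, where $f(0)$ is the value at $D=0$.

Let $\mathcal C$ be the convex cone of functions
$$
c=s\,(dP_{G'}/dP_G-1),\qquad s\ge0,
$$
where $G'$ is a distribution on $\mathcal Z\times\Xi^*$ whose covariate marginal has a bounded density with respect to $F$. These functions have mean zero. They are bounded, because the probabilities in (1) with $k\ge1$, and $\mathrm{pr}(D=0\mid\xi)$, are bounded below on $\Theta$.

**Lemma 2.**

*(i) For every valid $\psi\in L^2(P_G)$ and every $c\in\mathcal C$ as above,*
$$
\|\psi-1\|\,\|\kappa e+c\|\ge1-(1+s)\beta(\psi). \tag{11}
$$

*(ii) We have $\sigma^{-1}=\inf_{c\in\mathcal C}\|\kappa e+c\|$, and the infimum defining $\sigma^2$ is attained by a weight $\psi^*$.*

*(iii) One can choose $\psi^*$ bounded by a constant depending only on $(K,\Theta,\varepsilon)$.*

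*Proof.* (i) Let $f=\kappa(1-\psi)$. Then $\langle f,\kappa e\rangle=\mathbb E\psi\ge1-\beta(\psi)$. Validity gives $\langle f,c\rangle\ge-s\beta(\psi)$. Now apply the Cauchy–Schwarz inequality.

(ii) Let $g=\kappa e+c^*$ be the element of least norm in $\kappa e+\overline{\mathcal C}$. By (11), $\|g\|\ge1/\sigma>0$. Minimality gives $\langle g,c\rangle\ge0$ for all $c\in\mathcal C$, and $\langle g,c^*\rangle=0$. Since $\mathbb Eg=0$, we obtain $\|g\|^2=\kappa g(0)$.

Thus $\psi^*=1-\kappa g/\|g\|^2$ vanishes at $D=0$, has mean one, and satisfies $\|\psi^*-1\|=1/\|g\|$. Moreover, $\int\kappa(1-M_{\psi^*})\,dG'\ge0$ for each $G'$ as above.

Take $G'$ to be the product of $F$ conditioned on a set of positive measure and a point mass at $\xi$. Letting $\xi$ run through a countable dense subset of $\Xi^*$ and using continuity, we find that $\kappa\{1-M_{\psi^*}(z,\cdot)\}\ge0$ on $\Xi^*$ for almost every $z$. Because $\mathbb E\psi^*=1$, equality holds at $\xi_0(z)$ for almost every $z$. On the exceptional null set, replace $u^*(z)$ by its value at a nonexceptional point. Then $\psi^*$ is valid, and $\sigma\le1/\|g\|$.

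(iii) The weights (5) show that $\sigma\le C$. The probabilities of the incomplete records are bounded below, so $|v^*|\le C$.

Fix a nonexceptional $z$, and let $H(\theta,\eta)$ be the numerator in (4). Then $H(\theta_0,\eta_0)=0$. For $x\in[\max(\eta_0,\varepsilon),\theta_0]$, both $\kappa H(x,\eta_0)$ and $\kappa H(\theta_0,x)$ are nonnegative, and their sum is $\kappa V(x)$. Hence
$$
|U_z(x)-U_z(\theta_0)|=|H(x,\eta_0)|\le|V(x)|\le C .
$$
These intervals lie in a bounded set, and their lengths are bounded below. Since $U_z$ has degree at most $K$ and no constant term, its coefficients are uniformly bounded. ∎

**Proof of (a).** Fix $c=s(dP_{G'}/dP_G-1)\in\mathcal C$. Consider the alternative with abundance $\nu+j$ and distribution $G_\nu$, where
$$
j=-\kappa\lceil t\sqrt\nu\rceil,\qquad G_\nu=(1-ts/\sqrt\nu)\,G+(ts/\sqrt\nu)\,G' .
$$
Its probability of no capture is $\gamma_\nu=\gamma\{1+tc(0)/\sqrt\nu\}$.

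Let $n_0=\nu-n$. Under $(\nu,G)$ we have $n_0+j\ge0$ with probability tending to one. The likelihood ratio of the observed data is then
$$
\mathcal L=\prod_{i=1}^\nu\Big\{1+\frac{tc(O_i)}{\sqrt\nu}\Big\}\times\gamma_\nu^{\,j}\,\frac{(\nu+j)!\,n_0!}{\nu!\,(n_0+j)!}.
$$
By Stirling's formula, the logarithm of the second factor is
$$
j\log\frac{\nu\gamma_\nu}{n_0}+\frac{j^2}{2\nu}-\frac{j^2}{2n_0}+o_p(1).
$$
Since $n_0/(\nu\gamma)=1+\nu^{-1}\sum_ie(O_i)$ and $c(0)=\langle e,c\rangle$, this equals
$$
\frac{t}{\sqrt\nu}\sum_{i=1}^\nu\kappa e(O_i)-t^2\langle\kappa e,c\rangle-\frac{t^2}2\|e\|^2+o_p(1).
$$
Expanding the first factor as well, and putting $\tau=t\|\kappa e+c\|$, we get
$$
\log\mathcal L=\frac t{\sqrt\nu}\sum_{i=1}^\nu(\kappa e+c)(O_i)-\frac{\tau^2}2+o_p(1).
$$
So $\log\mathcal L$ converges in distribution to $\tau W-\tau^2/2$.

Let $A$ be the event in the statement. On $A$, the limit fails to cover $\nu+j$. Hence $\mathbb E(\mathcal LI_A)\le\alpha$, and for any $y>0$,
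$$
\mathrm{pr}(A)\le\mathbb E(1-\mathcal L/y)_++\alpha/y .
$$
With $\log y=\tau^2/2-\tau q_\alpha$, the right side tends to $\Phi(\tau-q_\alpha)$. Take the infimum over $c$ and apply Lemma 2(ii). ∎

**Proof of (b).** *Step 1: two smoothness bounds.* For $(u,v)\in\mathcal W$, let
$$
\ell(\xi)=\mathbb E\{(\psi_{u,v}-1)^2\mid\xi\},\qquad h(\xi)=\kappa\{1-\mathbb E(\psi_{u,v}\mid\xi)\}.
$$
Uniformly over $\mathcal W$ and over $\xi,\xi'\in\Theta$,
$$
|\ell(\xi)-\ell(\xi')|\le C|\xi-\xi'|,\qquad h(\xi)\le2h(\xi')+C|\xi-\xi'|^2 . \tag{12}
$$
The first bound holds because the derivatives of $\ell$ are bounded. For the second, suppose that $|\xi-\xi'|$ is below a small constant. Then $2\xi'-\xi\in\Xi_\varepsilon$, so $h(2\xi'-\xi)\ge0$, while Taylor's theorem gives
$$
h(\xi)+h(2\xi'-\xi)-2h(\xi')\le C|\xi-\xi'|^2 .
$$
For larger $|\xi-\xi'|$, use the boundedness of $h$.

*Step 2: the choice of $v$.* Condition on all $\nu$ labels and on the records labelled 1. Let $\Delta^2$ be the left side of (7). Since $\lambda/\sqrt\nu\to\sqrt{1-\gamma}$ in probability, $\lambda\Delta^2=o_p(1)$. Put $\omega=\phi(\xi_0)/\phi(\hat\xi)$, so that $c_0\le\omega\le C$ and $|\omega-1|\le C|\hat\xi-\xi_0|$.

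Let $N_2$ be the number of individuals labelled 2, captured or not. The criterion for $\hat v$ is a sum of $N_2$ independent copies of $R\,J\{v,\hat\xi(Z)\}/\phi\{\hat\xi(Z)\}$. This variable lies in $[0,C\lambda]$. It has mean
$$
\bar J(v)=\int J(v,\hat\xi)\,\omega\,dF
$$
and variance at most $C\lambda\bar J(v)$.

There are $O(\lambda^{2K})$ points in $\mathcal V$, and $\lambda\log\lambda/N_2=o_p(1)$. By Bernstein's inequality and a union bound, the sample means differ from $\bar J(v)$ by $o_p(1)\{1+\bar J(v)\}$, uniformly over $\mathcal V$. Therefore
$$
\bar J(\hat v)\le\{1+o_p(1)\}\min_{\mathcal V}\bar J+o_p(1). \tag{13}
$$

*Step 3: bias and variance.* Round $v^*$ to a grid point $v^\circ$, downwards if $\kappa=1$ and upwards if $\kappa=-1$. This preserves validity, because $M_\psi$ is nondecreasing in each $v_k$. By Lemma 2(iii), $(u^*(z),v^\circ)\in\mathcal W$ for all $z$ when $\bar B$ is large enough.

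This pair has $h\{\xi_0(z)\}\le\lambda^{-2}$ for almost every $z$. Using it as a competitor in the definition of $J$ and applying (12), we obtain
$$
\bar J(v^\circ)\le\sigma^2+C(\Delta+\lambda\Delta^2+\lambda^{-1})=\sigma^2+o_p(1).
$$
For the optimized weight $\hat\psi$, (12) gives
$$
\bar J(\hat v)\ge\|\hat\psi-1\|^2+c_0\lambda\beta(\hat\psi)-C(\Delta+\lambda\Delta^2).
$$
Combining these bounds with (13) yields
$$
\|\hat\psi-1\|^2+c_0\lambda\beta(\hat\psi)\le\sigma^2+o_p(1). \tag{14}
$$
In particular, $\beta(\hat\psi)=o_p(1)$. Applying (11) with each fixed $c$, and then Lemma 2(ii), shows that $\|\hat\psi-1\|\ge\sigma-o_p(1)$. Substituting this in (14), we conclude that
$$
\|\hat\psi-1\|=\sigma+o_p(1),\qquad\sqrt\nu\,\beta(\hat\psi)=o_p(1).
$$

*Step 4: the limits.* Given the labels and the records labelled 1 or 2, $T$ is a sum of $N$ independent, identically distributed and uniformly bounded variables. Also $N-(1-2\pi)\nu=o_p(\sqrt\nu)$. By Step 3 and Lyapunov's theorem,
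$$
\{T-(1-2\pi)\nu\}/\sqrt\nu\to N(0,\sigma^2)
$$
in distribution. This proves the claim about $\hat\nu$.

Let $x=\nu-\kappa t\sqrt\nu$. Then $x\ge n$ with probability tending to one, and $(Q+x-n)/\nu=\sigma^2+o_p(1)$. Since $q\to q_\alpha$, $\pi/\delta\to0$ and $\delta\sqrt\nu\to\infty$, we have $r(x)/\sqrt\nu=q_\alpha\sigma+o_p(1)$.

The function $r$ is increasing. So, when $x\ge n$, we have $\nu_L>x$ exactly when $T_L-(1-2\pi)x>r_L(x)$. The derivative of $r$ is uniformly $o_p(1)$ on $[\nu,\infty)$. So, with probability tending to one, $\nu_U<x$ exactly when $(1-2\pi)x-T_U>r_U(x)$. In each case the probability tends to
$$
\mathrm{pr}(\sigma W+t>q_\alpha\sigma)=\Phi(t/\sigma-q_\alpha).\qquad∎
$$

### A.5 Proof of Theorem 4

Here the constants do not depend on $\rho$, and $d=\zeta_0=\rho\theta_0\asymp\rho$.

*Upper bounds.* Take $\hat\xi=\xi_0$. The weights (5) are $O(\rho^{-3})$ when $R=1$ and $O(1)$ otherwise. Since $\mathrm{pr}(R=1)=O(\rho)$, their variances are $O(\rho^{-5})$. The weights (8) are $O(\rho^{-\min(j,2)})$ when $S=j$. Since $\mathrm{pr}(S=j)=O(\rho^j)$, their variances are $O(\rho^{-2})$.

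*Lower bounds.* By the condition on the support, $[\mathbb Ef\{\theta_0(Z)\}^2]^{1/2}$ is a norm on polynomials of degree at most $K$. Hence
$$
\mathbb Ef\{\theta_0(Z)\}^2\ge c_0\quad\text{for every such polynomial with }f(0)=1. \tag{15}
$$
Let $\psi$ be a lower or upper weight with mean one and finite variance. For almost every $z$, the numerator in (4) has an extremum, equal to zero, at the interior point $\xi_0(z)$. Its gradient therefore vanishes there.

For the original record, this gives
$$
U_z(\theta_0)-U_z(\eta_0)=-V(\eta_0),\qquad U_z'(\theta_0)=0,\qquad U_z'(\eta_0)=V'(\eta_0).
$$
Apply the trapezoidal rule with remainder to $U_z'$ on $[\eta_0,\theta_0]$. For some $x$ in this interval,
$$
\frac{d^3}{12}U_z'''(x)=V(\eta_0)+\frac d2V'(\eta_0)=f(\theta_0),
$$
where $f(\theta)=V\{(1-\rho)\theta\}+\rho\theta V'\{(1-\rho)\theta\}/2$. This polynomial is free of $z$ and has $f(0)=1$. It follows that
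$$
\max_k|1-u_k(z)|\ge c_0\rho^{-3}|f\{\theta_0(z)\}| .
$$
Since $\mathrm{pr}(D=k,R=1\mid Z)\ge c_0\rho$ for each $k\ge1$, (15) gives $\mathbb E(\psi-1)^2\ge c_0\rho^{-5}$.

For the extended record, $\zeta\,\partial H_z/\partial\zeta-H_z=0$ at $\xi_0(z)$. Expanding in powers of $\zeta$ gives
$$
V(\eta_0)=(1+\theta_0)^K\,\mathbb E\{(S-1)(1-\psi)I(S\ge2)\mid Z=z\}.
$$
Since $\mathrm{pr}(S\ge2\mid Z)\le C\rho^2$, the Cauchy–Schwarz inequality yields
$$
V(\eta_0)^2\le C\rho^2\,\mathbb E\{(\psi-1)^2\mid Z=z\}.
$$
Integrate over $z$ and apply (15) with $f(\theta)=V\{(1-\rho)\theta\}$. This gives $\mathbb E(\psi-1)^2\ge c_0\rho^{-2}$. ∎

## References

Alho, J. M. (1990). Logistic regression in capture-recapture models. *Biometrics* 46, 623–635.

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Böhning, D., A. Vidal-Diez, R. Lerdsuwansri, C. Viwatwongkasem, and M. Arnold (2013). A generalization of Chao's estimator for covariate information. *Biometrics* 69, 1033–1042.

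Chao, A. (1987). Estimating the population size for capture-recapture data with unequal catchability. *Biometrics* 43, 783–791.

Dulce Rubio, M., E. H. Kennedy, and N. P. Jewell (2026). Doubly robust machine learning for population size estimation with missing covariates: application to Gaza conflict mortality. arXiv:2602.09911.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38, 1672–1689.

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Huggins, R. M. (1989). On the statistical analysis of capture experiments. *Biometrika* 76, 133–140.

Ji, W., L. Lei, and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Johndrow, J. E., K. Lum, and D. Manrique-Vallier (2016). Estimating the observable population size from biased samples: a new approach to population estimation with capture heterogeneity. arXiv:1606.02235.

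Krein, M. G. and A. A. Nudelman (1977). *The Markov Moment Problem and Extremal Problems*. American Mathematical Society.

Lee, S.-M., W.-H. Hwang, and J. de Dieu Tapsoba (2016). Estimation in closed capture-recapture models when covariates are missing at random. *Biometrics* 72, 1294–1304.

Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics* 59, 1123–1130.

Liu, L., Z. Guo, and X. Duan (2016). Population size estimation with covariate values missing non-ignorable. *Acta Mathematicae Applicatae Sinica, English Series* 32.

Liu, Y., Y. Liu, P. Li, J. Qin, and L. Zhu (2025a). Maximum likelihood abundance estimation from capture-recapture data when covariates are missing at random. arXiv:2507.14486.

Liu, Y., Y. Liu, P. Li, and R. Zhang (2025b). Two-step semiparametric empirical likelihood inference from capture-recapture data with missing covariates. arXiv:2507.10404.

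Mao, C. X. and B. G. Lindsay (2007). Estimating the number of classes. *Annals of Statistics* 35, 917–930.

Miao, W., X. Li, P. Zhang, and B. Sun (2025). A stableness of resistance model for nonresponse adjustment with callback data. *Journal of the Royal Statistical Society, Series B* 87.

Ming, J., A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Nichols, J. D., W. L. Kendall, J. E. Hines, and J. A. Spendelow (2004). Estimation of sex-specific survival from capture-recapture data when sex is not always known. *Ecology* 85, 3192–3201.

Rieder, H. (2000). One-sided confidence about functionals over tangent cones. Preprint.

Xi, L., R. Watson, J.-P. Wang, and P. S. F. Yip (2009). Estimation in capture-recapture models when covariates are subject to measurement errors and missing data. *Canadian Journal of Statistics* 37, 645–658.
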